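# The Curse of Horizon in Sparse VARs: Minimax Limits for Multi-Horizon Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much can be learned about Granger causality at horizon $h$ when a vector autoregression (VAR) is sparse, but its local projections and innovation covariance need not be. Consider a stable high-dimensional Gaussian VAR(1) with $d$ series, $n$ observations and at most $k$ nonzero coefficients per equation. The minimax rate for estimation and testing is $n^{-1/2}+k^{(h+1)/2}\log d/n$. Root-$n$ inference ends near $k=n^{1/(h+1)}$, and consistent testing ends near $k=n^{2/(h+1)}$. For fixed $k$ and spectral norm at most $\rho$, the root-$n$ rate holds uniformly over horizons if $k\rho^4<1$ and fails by a power of $n$ if $k\rho^4>1$. When the columns are also sparse, we find the rate up to logarithms, and the root-$n$ boundary becomes $k=n^{1/(2+\lceil h/2\rceil)}$ for $h\ge2$. A two-stage estimator attains the row-sparse rate and gives a Gaussian $t$-test below its root-$n$ boundary.

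## 1 Introduction

This paper studies the limits of inference on multi-horizon Granger causality in large systems. The parameter of interest is one coefficient of the local projection (LP) of a future outcome on the current state (Dufour and Renault, 1998; Jordà, 2005). Dettaa and Wang (2024) point out that a sparse VAR can have dense LPs, and argue that sparsity should therefore be assumed of the VAR. Their inference theory also uses a sparse innovation covariance, a bound on an inverse covariance, and geometric decay of the $\ell_1$ norms of the LP coefficients. This leaves open what VAR sparsity delivers by itself.

Two answers suggest themselves. Each VAR equation has $k$ unknown coefficients, which points to the regression rate $n^{-1/2}+k\log d/n$ at every horizon. The horizon-$h$ LP can have $k^h$ coefficients, which points to $n^{-1/2}+k^h\log d/n$. For $h\ge2$, neither is correct. We obtain three results.

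First, under row sparsity the effective number of coefficients is the geometric mean $k^{(h+1)/2}$. Upper and lower bounds match, including the logarithm. If $k$ grows like any power of $n$, there is a finite horizon at which no test of non-causality is uniformly consistent. For example, with $k=\lceil n^{1/10}\rceil$ every VAR equation can be estimated consistently in $\ell_1$ norm. Yet root-$n$ inference is lost at $h=9$, and effects of constant size can be undetectable at $h=19$.

Second, the difficulty persists when $k$ is fixed. Uniformly over horizons, the root-$n$ rate is attainable if $k\rho^4<1$ and unattainable if $k\rho^4>1$. Two coefficients per equation and $\rho=0.85$ already exceed this threshold.

Third, adding column sparsity slows the deterioration but does not stop it. At long horizons the minimax error is $k/\sqrt n$ up to logarithms, which is the error of a plug-in estimator.

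*Relevant literature.* Basu and Michailidis (2015) analyze regularized VAR estimators without sparsity of the innovation covariance. For high-dimensional LPs, Adamek, Smeekes and Wilms (2024), Cha (2024), and Gao, Liu and Peng (2026) restrict the LP coefficients directly. Krampe, Paparoditis and Trenkler (2023) and Dettaa and Wang (2024) de-bias powers of an estimated transition matrix under covariance sparsity and norm conditions on those powers. These papers give sufficient conditions in smaller models, so our lower bounds do not contradict them. We know of no earlier minimax theory in which the sparsity exponent depends on the horizon.

The closest lower bound is that of Cai and Guo (2017) for one regression coefficient with unknown design covariance. Their rate is ours at $h=1$, and we build on their idea of hiding a confounder among many weakly correlated regressors. Bradic, Fan and Zhu (2022) treat dense coefficients, and Xie and Huang (2026) treat general linear functionals, both in a single regression. Our construction makes many equations share hidden confounders and lets the dynamics add up their biases.

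*Outline.* Section 2 sets out the framework, Section 3 defines the estimator, and Section 4 states the results. Section 5 concludes. The Appendix contains all proofs.

*Notation.* The $j$th unit vector is $v_j$, a vector of ones is $\mathbf 1$, and $[q]=\{1,\dots,q\}$. For matrices, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are induced norms, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_F$ is the Frobenius norm. Total variation distance is $\mathrm{TV}$. Positive constants $c,C$ may differ between occurrences, and $\asymp$ means equality up to such constants. We write
$$\varepsilon=\sqrt{\log d/n}.$$

## 2 Econometric framework

### 2.1 Local projections and the causal coefficient

We observe $w_0,\dots,w_n\in\mathbb R^d$ from the stationary process
$$w_t=Aw_{t-1}+u_t,\qquad u_t\ \text{i.i.d. }\mathcal N(0,\Sigma_u). \tag{2.1}$$
Let $\mathcal F_t=\sigma(w_s:s\le t)$, $y_t=v_1'w_t$ and $x_t=v_2'w_t$. The horizon-$h$ LP is
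$$y_{t+h}=\beta_h'w_t+e_{t,h},\qquad \beta_h=(A')^hv_1,\qquad e_{t,h}=\sum_{j=0}^{h-1}\beta_j'u_{t+h-j}. \tag{2.2}$$
The coefficient on $x_t$ is
$$\theta_h=v_1'A^hv_2 .$$
Non-causality from $x$ to $y$ at horizon $h$ is the hypothesis $\theta_h=0$.

### 2.2 Why the horizon matters

An informal calculation explains the exponent. Let $y$ be the root of a tree of depth $h-1$ in which each variable loads on $k$ lagged variables with weights $\rho/\sqrt k$. Call the $M=k^{h-1}$ leaves *mediators*. Each has weight $\rho^{h-1}M^{-1/2}$ in the forecast of $y$.

Give each mediator about $k$ coefficients of order $\varepsilon$ on controls whose innovations have correlation of order $-\varepsilon$ with that of $x$. These links are too weak to locate among $d$ candidates. Together they mask a coefficient of order $k\varepsilon^2$ on $x$ in each mediator equation. The masked coefficients share a sign, so their contribution to $\theta_h$ has order
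$$\sqrt M\,k\varepsilon^2=k^{(h+1)/2}\log d/n .$$

Using separate controls for each mediator would require $k^h$ of them, and $\Sigma_u$ would cease to be positive definite once $k^h\varepsilon^2$ is large. The proof therefore shares each control among nearly $\sqrt M$ randomly chosen mediators.

### 2.3 Measures of accuracy

For a class $\Theta$ of pairs $(A,\Sigma_u)$, the minimax risk is
$$R_h(\Theta)=\inf_{\hat\theta}\sup_\Theta \mathbb E|\hat\theta-\theta_h|.$$
The detection radius $\delta_h(\Theta)$ is the infimum of those $\delta>0$ for which some test $\phi$ satisfies
$$\sup_{\Theta:\ \theta_h=0}\mathbb E\phi+\sup_{\Theta:\ |\theta_h|\ge\delta}\mathbb E(1-\phi)\le \tfrac14 ,$$
with an empty supremum read as zero. Rejecting when $|\hat\theta|>\delta/2$ and applying Markov's inequality gives $\delta_h\le16R_h$. It therefore suffices to bound $R_h$ from above and $\delta_h$ from below.

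## 3 Two-stage estimation

### 3.1 Regularized VAR

Estimate row $i$ of $A$ by the Dantzig selector (Candès and Tao, 2007):
$$\hat A_{i\bullet}'\in\arg\min\Big\{\|f\|_1:\ \Big\|\frac1n\sum_{t=0}^{n-1}w_t(w_{i,t+1}-f'w_t)\Big\|_\infty\le C_0\varepsilon\Big\}, \tag{3.1}$$
where $C_0$ is a sufficiently large constant. Put $\hat\beta_h=(\hat A')^hv_1$.

### 3.2 De-biasing with a sign instrument

Given a target vector $v$ and a set of dates $\mathcal T$, start from $S=0$. For $t\in\mathcal T$ in increasing order, set
$$\omega_t=2\,\mathrm{sgn}\Big(\sum_{j=1}^d\sinh(\varepsilon S_j)\,w_{j,t}\Big),\qquad S\leftarrow S+v-\omega_tw_t, \tag{3.2}$$
with $\mathrm{sgn}(0)=1$. Taking $v=v_2$, define
$$\hat\theta_h=v_2'\hat\beta_h+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\omega_t\,(y_{t+h}-\hat\beta_h'w_t). \tag{3.3}$$
With $S$ at its final value,
$$\hat\theta_h-\theta_h=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\omega_te_{t,h}+\frac{S'(\hat\beta_h-\beta_h)}{|\mathcal T|}. \tag{3.4}$$

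For risk bounds we use $\mathcal T=[n-h]$ and truncate $\hat\theta_h$ to $[-1,1]$. For the $t$-test we let $\mathcal T$ be the multiples of $h$ in $[n-h]$, and we put $\hat\sigma_h^2=|\mathcal T|^{-1}\sum_{t\in\mathcal T}(y_{t+h}-\hat\beta_h'w_t)^2$.

**Remarks.**

(i) The procedure runs in polynomial time. It uses neither $k$ nor an estimate of $\Sigma_u$ or of a long-run variance. We do not claim that its variance is the smallest possible.

(ii) Its ingredients have precedents. Krampe et al. (2023) de-bias $\hat A^h$ through the LP. Controlling bias by $\ell_\infty$ balance follows Javanmard and Montanari (2014), and using predictable weights follows Deshpande, Javanmard and Mehrabi (2023). Rule (3.2) is an approachability strategy (Blackwell, 1956) with the hyperbolic cosine potential of Spencer (1977).

## 4 Minimax theory

### 4.1 Assumptions

Fix $\rho\in(0,1)$ and $\eta\in(0,1/4)$.

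**Assumption 4.1.**

(i) *(Stability)* $\|A\|_2\le\rho$.

(ii) *(Innovations)* The eigenvalues of $\Sigma_u$ lie in $[1/2,2]$.

(iii) *(Dimension)* $n^\eta\le d\le n^{1/\eta}$.

Let $\Theta_r$ contain the pairs satisfying (i) and (ii) for which each row of $A$ has at most $k\ge2$ nonzero entries. Let $\Theta_{rc}\subset\Theta_r$ impose the same bound on each column.

These conditions exclude unit roots and collinearity, so neither drives the results. Every lower bound extends to any larger class, including higher-order or non-Gaussian VARs.

### 4.2 Theoretical results

Assumption 4.1 is maintained, and inequalities hold for all sufficiently large $n$.

**Theorem 4.1 (Row sparsity).** *Fix $h\ge1$ and let $K_h=k^{(h+1)/2}$. Constants depend only on $(\rho,\eta,h)$.*

*(i) If $K_h\le n^{1-\eta}$ and $d\ge K_h^2n^\eta$, then*
$$\delta_h(\Theta_r)\asymp R_h(\Theta_r)\asymp\frac1{\sqrt n}+\frac{k^{(h+1)/2}\log d}{n},$$
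*and the estimator (3.3) attains this rate.*

*(ii) If $K_h\ge n$ and $d\ge n^{2+\eta}$, then $\delta_h(\Theta_r)\asymp R_h(\Theta_r)\asymp1$.*

*(iii) If $K_h\log d=o(\sqrt n)$, then uniformly over $\Theta_r$,*
$$\frac{\sqrt{|\mathcal T|}\,(\hat\theta_h-\theta_h)}{2\hat\sigma_h}\xrightarrow{d}\mathcal N(0,1).$$

The second term in (i) comes from comparing a null model having $\Sigma_u=I$ with a mixture of alternatives having $\|\Sigma_u-I\|_2\to0$. Their total variation distance tends to zero. Hence no preliminary test of covariance sparsity can screen out the hard cases.

The next result keeps $k$ fixed and lets the horizon vary.

**Theorem 4.2 (Bounded sparsity, all horizons).** *Fix $k\ge2$, let $d\ge n^{2+\eta}$, and put $\vartheta=2\log(1/\rho)/\log k$. Constants depend only on $(\rho,\eta,k)$.*

*(i) If $k\rho^4<1$, then $\sup_h\delta_h(\Theta_r)\asymp\sup_hR_h(\Theta_r)\asymp n^{-1/2}$.*

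*(ii) If $k\rho^4\ge1$, so that $\vartheta\le1/2$, then*
$$c\,n^{-\vartheta}\le\sup_h\delta_h(\Theta_r)\le16\sup_hR_h(\Theta_r)\le C\,n^{-\vartheta}\log^2n .$$

For example, $k=4$ and $\rho=0.9$ give $\vartheta\approx0.15$. We now add column sparsity, which Krampe et al. (2023) and Dettaa and Wang (2024) also impose for inference.

**Theorem 4.3 (Row and column sparsity).** *Fix $h\ge2$. Let $n^\eta\le k\le n^{1/2-\eta}$ and $d\ge n^{2+\eta}$. Define*
$$M_h=\max_{\substack{a,b\ge0\\ a+b=h-1}}\min\big\{k^a,\ \sqrt{nk^b},\ n\big\},$$
*where $a$ and $b$ are integers. With constants depending only on $(\rho,\eta,h)$,*
$$c\Big(\frac1{\sqrt n}+\frac{k\sqrt{M_h}}{n\log n}\Big)\le\delta_h(\Theta_{rc})\le16R_h(\Theta_{rc})\le C\Big(\frac1{\sqrt n}+\frac{k\sqrt{M_h}\,\log n}{n}\Big).$$

The three entries of the minimum give errors of orders $k^{1+a/2}/n$, $k^{1+b/4}/n^{3/4}$ and $k/\sqrt n$, up to logarithms. The last applies whenever $k^{\lfloor(h-1)/2\rfloor}\ge n$.

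To locate the root-$n$ boundary, note that $k\sqrt{M_h}\le\sqrt n$ exactly when $k^{2+\min(a,b+2)}\le n$ for all $a+b=h-1$. The largest value of $\min(a,b+2)$ is $\lceil h/2\rceil$.

The table summarizes the boundaries for $k=\lceil n^\alpha\rceil$ and $d\ge n^{2+\eta}$. Since the classes increase with $k$, each task is possible when $\alpha$ is below the entry and impossible when it is above.

| Task | General $h\ge2$ | $h=2$ | $h=5$ | $h=10$ | $h=20$ |
|---|---|---|---|---|---|
| Root-$n$ rate on $\Theta_r$ | $1/(h+1)$ | 1/3 | 1/6 | 1/11 | 1/21 |
| Consistency on $\Theta_r$ | $2/(h+1)$ | 2/3 | 1/3 | 2/11 | 2/21 |
| Root-$n$ rate on $\Theta_{rc}$ | $1/(2+\lceil h/2\rceil)$ | 1/3 | 1/5 | 1/7 | 1/12 |

## 5 Conclusion

Sparsity of a VAR supports multi-horizon inference at a cost that grows geometrically with the horizon. The cost arises because the dynamics accumulate small undetectable biases from many equations. A theory that allows $k$ to grow like a fixed power of $n$ at every horizon must therefore assume more than sparse rows and columns, as existing work does.

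Our upper bounds are proved for the Gaussian VAR(1), and the lower bounds use the stated conditions on $d$. The logarithmic gaps in Theorems 4.2 and 4.3 remain open, as do the rates for smaller $d$.

---

# Appendix

## A.1 Guide to the appendix

Section A.2 proves the theorems from four lemmas, which are stated in Section A.3 and proved in Section A.4. The central one is Lemma A.3. We use the following conventions.

*High probability.* A bound holds w.h.p. if its constants can be chosen to make the failure probability smaller than any prescribed power of $1/d$, uniformly over the class. Polynomially many such bounds then hold together with probability at least $1-1/n$. For estimators truncated to $[-1,1]$, the remaining event adds $O(1/n)$ to the risk.

*Testing.* Suppose two priors give mass $1-o(1)$ to $\Theta\cap\{\theta_h=0\}$ and to $\Theta\cap\{|\theta_h|\ge\delta\}$, respectively. If the induced laws of the sample are within $1/2$ in total variation, then $\delta_h(\Theta)\ge\delta$ for large $n$.

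*Trees.* For integers $j\ge0$, $l\ge2$ and a real $U\in[1,l^j]$, some product of $j$ integers from $[l]$ lies in $[U/2,U]$. Hence there is a tree of depth $j$ with between $U/2$ and $U$ leaves, in which all nodes of a level have the same number of children, at most $l$. We say it has *gain* $\varrho$ if a node with $i$ children is joined to each by the weight $\varrho/\sqrt i$. The matrix between adjacent levels then has spectral norm $\varrho$. The weights along each root-to-leaf path multiply to $\varrho^j/\sqrt{\#\text{leaves}}$. In an *in-tree* each parent loads on its lagged children, and in an *out-tree* each child loads on its lagged parent.

*Constructed VARs.* The VARs in the lower bounds have no cycles and no paths longer than $h$. They are stationary, and the sample depends only on innovations dated $-h,\dots,n$. Unspecified coefficients are zero, and unspecified innovations are independent standard normal.

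## A.2 Proofs of main results

### Proof of Theorem 4.1

*Step 1 (risk bound).* Let $h\le n/2$ and $k\varepsilon^2\to0$. Each row of $A$ has Euclidean norm at most $\rho$, so $\|A\|_\infty\le\rho\sqrt k$. By Lemma A.1(d) and telescoping, w.h.p.
$$\|\hat\beta_h-\beta_h\|_1\le h(\rho\sqrt k)^{h-1}\|\hat A-A\|_\infty\le Ch\rho^{h-1}K_h\varepsilon .$$
By Lemma A.2(a), the second term of (3.4) is at most $Ch\rho^{h-1}K_h\varepsilon^2$ in absolute value. By (2.2) and Lemma A.2(b), the first term has $L^2$ norm at most $Cn^{-1/2}\sum_j\rho^j$. Therefore
$$R_h(\Theta_r)\le C\big(n^{-1/2}+h\rho^{h-1}K_h\varepsilon^2\big), \tag{A.1}$$
with $C$ independent of $h$ and $k$. This is the upper bound in (i). The upper bound in (ii) follows from $|\theta_h|\le1$.

*Step 2 (normality).* On the multiples of $h$, the error $e_{t,h}$ is $\mathcal F_{t+h}$-measurable, independent of $\mathcal F_t$, and $\mathcal N(0,\sigma_h^2)$ with $1/2\le\sigma_h^2\le C$. Since $\omega_t=\pm2$ is $\mathcal F_t$-measurable, the products $\omega_te_{t,h}$ are i.i.d. $\mathcal N(0,4\sigma_h^2)$.

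As in Step 1, the second term of (3.4) is $O_p(K_h\varepsilon^2)=o_p(n^{-1/2})$. By Lemma A.1(a), w.h.p.
$$|\mathcal T|^{-1}\sum_{t\in\mathcal T}\{(\hat\beta_h-\beta_h)'w_t\}^2\le C\|\hat\beta_h-\beta_h\|_1^2\le CK_h^2\varepsilon^2\to0 .$$
Thus $\hat\sigma_h/\sigma_h\to_p1$. All bounds are uniform over $\Theta_r$, which proves (iii).

*Step 3 (parametric lower bound).* Take a single path of length $h$ from $x$ to $y$, with first coefficient $\lambda$ and all others $\rho$. The Kullback–Leibler divergence between $\lambda=1/(2\sqrt n)$ and $\lambda=0$ is at most $n\lambda^2=1/4$. Pinsker's inequality gives
$$\delta_h(\Theta_r)\ge\delta_h(\Theta_{rc})\ge\rho^{h-1}/(2\sqrt n). \tag{A.2}$$

*Step 4 (hidden confounders).* Let $h\le3\log n$. Take an integer $\ell\in[k-1]$, a real $U\in[1,k^{h-1}]$ and $\tau\ge1$ such that, for a large constant $C$,
$$\tau e^{2\tau}\ell\sqrt U\le\rho^2n/32,\qquad d\ge C\ell^2Ue^{7\tau}\log n. \tag{A.3}$$
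Make $y$ the root of an in-tree with depth $h-1$, gain $\rho$, branching at most $k$ and $\bar M\in[U/2,U]$ leaves. Apply Lemma A.3 with $N=2n$ and $\bar r=\infty$. By (A.3), its hypothesis holds and all variables fit in $d$ coordinates.

Let $m_t$ collect $M$ of the leaves. Given the random law $Q$ of the lemma, let $(x_t,z_t)$ be white noise with its $Q$-law, and set
$$m_{t+1}=\ell g^2\mathbf 1x_t+Bz_t+\xi_{t+1},$$
where $\xi_t$ is an independent white noise with its $Q$-law.

Every row of $A$ has at most $k$ nonzero entries. The nonzero blocks of $A$ occupy disjoint rows and disjoint columns, and each has norm at most $\rho$. The matrix $\Sigma_u$ is block diagonal and within $g\sqrt{\bar s}\le1/4$ of $I$. So the model is in $\Theta_r$, and
$$\theta_h=\rho^{h-1}\ell g^2M/\sqrt{\bar M}\ \ge\ \rho^{h-1}\tau\ell\sqrt U/(6n). \tag{A.4}$$

The triples $(x_t,z_t,m_{t+1})$ are i.i.d. with law $Q$. The sample is a function of at most $N$ such triples and of independent standard normals, and this function does not depend on $Q$. Replacing $Q$ by $\mathcal N(0,I)$ produces a model in $\Theta_r$ with $\Sigma_u=I$ and $\theta_h=0$. By Lemma A.3(b), the right side of (A.4) is a lower bound for $\delta_h(\Theta_r)$.

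For (i), take $\ell=k-1$, $U=k^{h-1}$ and $\tau=(\eta/8)\log n$. Then (A.3) holds. Since $\log n\asymp\log d$, the bounds (A.2) and (A.4) give the result.

If $d\ge n^{2+\eta}$, take instead $\tau=1$ and
$$n_0=\frac{\rho^2n}{32e^2},\qquad \ell=\min\{k-1,\lfloor n_0\rfloor\},\qquad U=\min\{k^{h-1},(n_0/\ell)^2\}.$$
Then $\min(K_h,n_0)/2\le\ell\sqrt U\le n_0$, so (A.3) holds and
$$\delta_h(\Theta_r)\ge c\rho^{h-1}\min\{1,K_h/n\}\qquad(h\le3\log n), \tag{A.5}$$
with $c$ independent of $h$ and $k$. This proves (ii). ∎

### Proof of Theorem 4.2

Since $k$ is fixed, $\rho^h\asymp K_h^{-\vartheta}$ uniformly in $h$. If $K_h\ge n$, the estimator zero has error at most $\rho^h\le Cn^{-\vartheta}$. If $K_h<n$, then $h\le3\log n$, and (A.1) gives
$$R_h\le C\big(n^{-1/2}+K_h^{1-\vartheta}n^{-1}\log^2n\big)\le C\big(n^{-1/2}+n^{-\min(\vartheta,1)}\log^2n\big).$$
Because $\vartheta>1/2$ is equivalent to $k\rho^4<1$, both upper bounds follow.

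The lower bound in (i) is (A.2) at $h=1$. For (ii), apply (A.5) at the first $h$ with $K_h\ge n$. There $h\le3\log n$ and $\rho^h\asymp n^{-\vartheta}$. ∎

### Proof of Theorem 4.3: upper bound

*Step 1 (pilot).* Use the dates up to $n_1=\lfloor n/2\rfloor$. Estimate each $A_{ij}$ by (3.3) with horizon one, outcome $w_i$ and target $v_j$. By (3.4) and Lemmas A.1 and A.2, the resulting matrix $\tilde A$ satisfies w.h.p.
$$\|\tilde A-A\|_{\max}\le C(\varepsilon+k\varepsilon^2)\le C_1\varepsilon .$$
Choose $\bar A$ with $k$-sparse rows and columns such that
$$\|\bar A\|_2\le\rho,\qquad\|\bar A-\tilde A\|_{\max}\le C_1\varepsilon,\qquad\Big\|\frac1n\sum_{t=0}^{n_1-2}w_t(y_{t+2}-v_1'\bar A^2w_t)\Big\|_\infty\le C_1\varepsilon .$$
Set $\bar A=0$ if no such matrix exists. For large $C_1$, the matrix $A$ qualifies w.h.p., by Lemma A.1(c).

On this event, $\Delta=A-\bar A$ has at most $2k$ nonzero entries in each row and column, each bounded by $2C_1\varepsilon$. Its three induced norms are at most $Ck\varepsilon$. Its rows and columns have Euclidean norm at most $C\sqrt k\,\varepsilon$.

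Write $\bar\beta_a=(\bar A')^av_1$, $\psi_b=A^bv_2$ and $\bar\psi_b=\bar A^bv_2$. These vectors have Euclidean norm at most one, and $\|\bar\beta_a\|_1\le k^{a/2}$, $\|\bar\psi_b\|_1\le k^{b/2}$. Telescoping gives
$$\theta_h=v_1'\bar A^hv_2+\sum_{a+b=h-1}\bar\beta_a'\Delta\bar\psi_b+\sum_{a+b=h-1}\bar\beta_a'\Delta(\psi_b-\bar\psi_b). \tag{A.6}$$

*Step 2 (the last sum).* Both $\|\Delta'\bar\beta_a\|_2$ and $\|\psi_b-\bar\psi_b\|_2$ are at most $Ck\varepsilon$. The first is at most $C\sqrt k\,\varepsilon$ if $a=0$, and so is the second if $b\le1$.

For $a=1$, consider $f=\beta_2-\bar\beta_2=A'\Delta'v_1+\Delta'\bar\beta_1$, which has $\|f\|_1\le Ck^{3/2}\varepsilon$. Both $A$ and $\bar A$ meet the last constraint in Step 1. Hence $\|\hat\Gamma f\|_\infty\le C\varepsilon$, where $\hat\Gamma$ is the sample second-moment matrix of those dates. Lemma A.1(b) gives
$$c\|f\|_2^2\le C\varepsilon\|f\|_1+C\varepsilon^2\|f\|_1^2\le Ck^{3/2}\varepsilon^2,$$
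and therefore $\|\Delta'\bar\beta_1\|_2\le Ck^{3/4}\varepsilon$.

The last sum in (A.6) is thus bounded by $Ck^{3/2}\varepsilon^2$ for $h\le3$, by $Ck^{7/4}\varepsilon^2$ for $h=4$, and by $Ck^2\varepsilon^2$ for $h\ge5$. Since $k^2\le n$, the choices $a=1,2,2$ show that $M_h$ is at least $k$, $k^{3/2}$, $k^2$ in these three cases. So the sum is always $O(k\varepsilon^2\sqrt{M_h})$.

*Step 3 (the first sum).* Fix $(a,b)$ and run (3.2) on $\mathcal T=\{n_1+1,\dots,n-1\}$ with target $\bar\psi_b$. For an $\mathcal F_{n_1}$-measurable $f$ with $\|f\|_2\le1$, consider
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\omega_tf'(w_{t+1}-\bar Aw_t)=f'\Delta\bar\psi_b-\frac{f'\Delta S}{|\mathcal T|}+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\omega_tf'u_{t+1}.$$
By Lemma A.2, this estimates $\bar\beta_a'\Delta\bar\psi_b$ with noise of $L^2$ norm $O(n^{-1/2})$. W.h.p. its remaining error is at most
$$Ck\varepsilon^2\|f\|_1+|(\bar\beta_a-f)'\Delta\bar\psi_b|. \tag{A.7}$$
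We compare three choices of $f$, using $\varepsilon\ge n^{-1/2}$.

- For $f=\bar\beta_a$, (A.7) is at most $Ck\varepsilon^2k^{a/2}$.
- For $f=0$, it is at most $Ck\varepsilon\le Ck\varepsilon^2\sqrt n$.
- Let $f$ retain the entries of $\bar\beta_a$ exceeding $t_0=(nk^b)^{-1/4}$ in absolute value. Then $\|f\|_1\le1/t_0$, and the second term of (A.7) is at most $t_0\|\Delta\|_1\|\bar\psi_b\|_1$. So (A.7) is at most $Ck\varepsilon^2(nk^b)^{1/4}$.

The best choice gives $Ck\varepsilon^2\min\{k^a,\sqrt{nk^b},n\}^{1/2}$. Add these $h$ estimates to $v_1'\bar A^hv_2$ and truncate to $[-1,1]$. The risk is at most $C(n^{-1/2}+k\varepsilon^2\sqrt{M_h})$. ∎

### Proof of Theorem 4.3: lower bound

Column sparsity forbids linking $x$ to every mediator. We instead spread $x$ through an out-tree, use hidden confounders to imitate a dense shift of the coefficients, and conceal that shift with random sparse coefficients.

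By (A.2), we may assume $k\sqrt{M_h}/(n\log n)\ge n^{-1/2}$. Let $(a,b)$ attain $M_h$, and note that $k\le M_h\le n$. Put $\ell=\lfloor k/2\rfloor$, $\varrho=\rho/2$ and $\sigma^2=\sum_{j=0}^b\varrho^{2j}\in[1,4/3]$.

*Step 1 (the models).* Take two trees with gain $\varrho$ and branching at most $\ell$. The in-tree has root $y$, depth $a$ and $\bar M\asymp M_h/\log^2n$ leaves. The out-tree has root $x$, depth $b$ and $D\asymp\min\{k^b,n/\log^2n\}$ leaves, collected in $X_t$.

Apply Lemma A.3 with $\bar r=\ell$, $\tau=1$ and $N=2hn$. Here $\bar s=O(n/\log n)$, so its hypothesis holds. Let $m_t$ collect $M$ leaves of the in-tree.

Let $\bar u^{(j)}_t$ be the sum of the innovations at level $j$ of the out-tree, divided by the square root of their number. Introduce $b+1$ blocks of controls,
$$z^{(j)}_t=\varrho z^{(j-1)}_{t-1}+\zeta^{(j)}_t\quad(0\le j\le b),\qquad z^{(-1)}_t=0 .$$
Give each pair $(\bar u^{(j)}_t,\zeta^{(j)}_t)$ the $Q$-law of $(x,z)$, independently over $j$ and $t$. The level-$j$ innovations orthogonal to $\mathbf 1$ remain independent standard normal. With $\bar X_t=\mathbf 1'X_t/\sqrt D$,
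$$(\bar X_t,z^{(b)}_t)=\sum_{j=0}^b\varrho^{b-j}\big(\bar u^{(j)}_{t-b+j},\zeta^{(j)}_{t-b+j}\big). \tag{A.8}$$
For an $M\times D$ matrix $T$, set
$$m_{t+1}=TX_t+\sigma^{-1}Bz^{(b)}_t+\xi_{t+1},$$
where $\xi_t$ is an independent white noise with its $Q$-law. Finally, add a separate path of length $h$ from $x$ to $y$, with first coefficient $\lambda$ and all others $\varrho$.

The construction uses $O(n^2)$ coordinates, and
$$\theta_h=\varrho^{h-1}(Z+\lambda),\qquad Z=\mathbf 1'T\mathbf 1/\sqrt{\bar MD}.$$
Write $\mathbb P(Q,T,\lambda)$ for the law of the sample. Write $\mathbb P_0(T,\lambda)$ for its law when $B=0$ and $\Sigma_u=I$.

*Step 2 (confounding imitates a dense shift).* Put $\mu=\ell g^2/(\sigma\sqrt D)$. Then
$$m_{t+1}=(T-\mu\mathbf 1\mathbf 1')X_t+\tilde\xi_{t+1},\qquad \tilde\xi_{t+1}=\ell g^2\mathbf 1\,\bar X_t/\sigma+Bz_t^{(b)}/\sigma+\xi_{t+1}.$$
For each $t$, transform the $b+1$ i.i.d. Gaussian pairs in (A.8) by a fixed orthogonal matrix with first row $(\varrho^{b-j}/\sigma)_j$. The new pairs are again i.i.d. with the same law. The first is $(\bar X_t,z_t^{(b)})/\sigma$, and together with $\tilde\xi_{t+1}$ it has law $Q$. Different values of $t$ use different innovations.

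The sample is therefore a function, not depending on $Q$, of at most $N$ independent draws from $Q$ and of independent standard normals. Replacing $Q$ by $\mathcal N(0,I)$ gives $\mathbb P_0(T-\mu\mathbf 1\mathbf 1',\lambda)$. By Lemma A.3(b),
$$\sup_{T,\lambda}\mathrm{TV}\big(\mathbb E_Q\mathbb P(Q,T,\lambda),\ \mathbb P_0(T-\mu\mathbf 1\mathbf 1',\lambda)\big)\to0. \tag{A.9}$$

*Step 3 (sparse coefficients conceal the shift).* Apply Lemma A.4 with $J=\lceil10\log n\rceil$ and $\kappa^2=J/(16en)$. This is allowed because $\mu\le k/n\le\kappa/2$. Let $\mathbb E_i$ average over $T$ with i.i.d. entries from $\pi_i$. We claim that
$$\sup_\lambda\mathrm{TV}\big(\mathbb E_0\mathbb P_0(T,\lambda),\ \mathbb E_1\mathbb P_0(T-\mu\mathbf 1\mathbf 1',\lambda)\big)\to0. \tag{A.10}$$

Condition on all innovations except those of the mediators. Each $X_{j,t}$ is i.i.d. over $t$ with variance at most $4/3$. With probability $1-o(1)$, its sum of squares over the at most $2n$ relevant dates is at most $8n$ for every $j$.

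Now replace the law of the coefficient matrix one entry at a time. Given the other entries, a sufficient statistic for entry $(i,j)$ equals that entry times $(\sum_tX_{j,t}^2)^{1/2}$, plus a standard normal. By Lemma A.4, each replacement costs at most $2^{-J/2}$ in total variation. Since $MD\,2^{-J/2}\le n^22^{-J/2}\to0$, (A.10) follows.

*Step 4 (membership in the class).* Under either prior, an entry of $T$ is nonzero with probability at most
$$p=2J\mu/\kappa\le Ck\sqrt{\log n/(nD)} .$$
We have $\sqrt{nD}\ge cM_h/\log n$ and $D\le Cn/\log^2n$. Hence $pM$ and $pD$ are both $O(k/\sqrt{\log n})$. Since $k\ge n^\eta$, Chernoff's bound shows that with probability $1-o(1)$ every row and column of $T$ has at most $\ell$ nonzero entries.

On that event $A$ has $k$-sparse rows and columns, and $|Z|\le\|T\|_2\le2\kappa\ell=o(1)$. Apart from the separate path, $A$ consists of blocks with disjoint rows and columns, each of norm at most $\rho/2$. The separate path has norm at most $\rho/2$ when $|\lambda|\le\varrho$. Also $\|\Sigma_u-I\|_2\le1/4$. Thus, for such $T$ and $\lambda$, both $\mathbb P(Q,T,\lambda)$ and $\mathbb P_0(T,\lambda)$ come from $\Theta_{rc}$.

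*Step 5 (the two hypotheses).* Put $\bar Z=\mathbb E_0Z$, so that $|\bar Z|\le2\kappa p\sqrt{MD}=o(1)$. Under both priors, $\operatorname{Var}Z\le4\kappa^2p=o(1/n)$.

The null mixture is $\mathbb E_0\mathbb P_0(T,-Z)$, whose components all have $\theta_h=0$. The alternative mixture is $\mathbb E_1\mathbb E_Q\mathbb P(Q,T,-\bar Z)$. Since
$$\mathbb E_1Z-\bar Z=\frac{\mu MD}{\sqrt{\bar MD}}\asymp\frac{k\sqrt{M_h}}{n\log n}\ge n^{-1/2},$$
the alternative has $\theta_h\ge ck\sqrt{M_h}/(n\log n)$ with probability $1-o(1)$.

The Kullback–Leibler divergence between $\mathbb P_0(T,-Z)$ and $\mathbb P_0(T,-\bar Z)$ is at most $n(Z-\bar Z)^2$, whose $\mathbb E_0$-mean tends to zero. Pinsker's inequality, (A.10) and (A.9) now show that the two mixtures are at total variation distance $o(1)$. ∎

## A.3 Auxiliary lemmas

**Lemma A.1 (First stage).** *Let $\hat\Gamma=n^{-1}\sum_{t=0}^{n-1}w_tw_t'$ and suppose $k\varepsilon^2\to0$. Over $\Theta_r$, the following hold w.h.p.*

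*(a) For all $j$ and all $H\ge\log d$, the sum of $w_{j,t}^2$ over any $H$ consecutive sample dates is at most $CH$.*

*(b) $f'\hat\Gamma f\ge c\|f\|_2^2-C\varepsilon^2\|f\|_1^2$ for all $f\in\mathbb R^d$.*

*(c) For each fixed $f$ with $\|f\|_2\le1$ and $l\in\{1,2\}$, $\|n^{-1}\sum_{t=0}^{n-1}w_t\,f'u_{t+l}\|_\infty\le C_0\varepsilon$.*

*(d) $\|\hat A\|_\infty\le\rho\sqrt k$ and $\|\hat A-A\|_\infty\le Ck\varepsilon$.*

**Lemma A.2 (Sign instrument).** *Let $\mathcal T\subset[n]$ be an arithmetic progression with bounded step. Let $v$ and $f$ be $\mathcal F_{\min\mathcal T-1}$-measurable, with $\|v\|_2\le1$.*

*(a) The final value of $S$ in (3.2) satisfies $\|S\|_\infty\le Cn\varepsilon$ w.h.p.*

*(b) For $l\ge1$, the law of $\sum_{t\in\mathcal T}\omega_tf'u_{t+l}$ given $\mathcal F_{\min\mathcal T-1}$ is $\mathcal N(0,4|\mathcal T|f'\Sigma_uf)$.*

**Lemma A.3 (Shared hidden confounders).** *Let $\ell,\bar M,\bar r$ and $N\ge3$ be positive integers, with $\bar r=\infty$ allowed, and let $\tau\ge1$. Put*
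$$g=\sqrt{\tau/N},\qquad \bar s=\ell\max\big\{\bar M/\bar r,\ 4e^{2\tau}\sqrt{\bar M}\big\},$$
*and suppose $\bar sg^2\le\rho^2/16$. There are integers $M\in[\bar M/2,\bar M]$ and $P\le2\bar s^2e^{3\tau}\log N$, and a random centered Gaussian law $Q$ for $(x,z,m)\in\mathbb R\times\mathbb R^P\times\mathbb R^M$, with the following properties.*

*(a) Under every realization of $Q$,*
$$m=\ell g^2\mathbf 1x+Bz+\xi,$$
*with $\xi$ independent of $(x,z)$. The matrix $B$ has $\ell$ nonzero entries per row and at most $\bar r$ per column, and $\|(\ell g^2\mathbf 1,B)\|_2\le\rho/3$. The covariance matrices of $(x,z)$ and of $\xi$ are within $g\sqrt{\bar s}$ of the identity in spectral norm.*

*(b) $\mathrm{TV}\big(\mathbb E\,Q^{\otimes N},\mathcal N(0,I)^{\otimes N}\big)\le(\log N)^{-1/2}$.*

**Lemma A.4 (Concealing a shift).** *Let $J\ge1$ be an integer and $0<\mu\le\kappa/2$. There are probability measures $\pi_0,\pi_1$ on $[-2\kappa,2\kappa]$, each with mass at least $1-2J\mu/\kappa$ at zero, with the following property. If $T_i\sim\pi_i$ and $G$ is an independent standard normal, then $\mathbb ET_1-\mathbb ET_0=\mu$, and*
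$$\mathrm{TV}\big(sT_0+G,\ s(T_1-\mu)+G\big)\le2^{-J/2}\quad\text{whenever } s^2\kappa^2\le J/(2e).$$

## A.4 Proofs of lemmas

### Proof of Lemma A.1

(a) The lag-$l$ autocovariance of each coordinate is at most $C\rho^{|l|}$ in absolute value. The covariance matrix of a window therefore has bounded spectral norm, and the sum of squares is stochastically dominated by $C\chi^2_H$. Apply a chi-square tail bound and a union bound.

(b) This is Proposition 4.2 of Basu and Michailidis (2015). For a stable Gaussian VAR with $n\ge Ck\log d$, it gives the stated inequality with probability at least $1-Ce^{-cn}$. Its constants depend only on the extreme eigenvalues of $\Sigma_u$ and of $(I-Az)^*(I-Az)$ over $|z|=1$. Here these lie in $[1/2,2]$ and $[(1-\rho)^2,4]$.

(c) Since $\operatorname{Var}(f'u_t)\le2$, the partial products of $\exp(\pm\varepsilon w_{j,t}f'u_{t+l}-\varepsilon^2w_{j,t}^2)$ form a supermartingale. Markov's inequality and (a) bound the absolute value of the $j$th sum by $C\log d/\varepsilon+Cn\varepsilon\le Cn\varepsilon$ w.h.p.

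(d) By (c), each true row is feasible in (3.1). Hence $\|\hat A_{i\bullet}\|_1\le\|A_{i\bullet}\|_1\le\rho\sqrt k$, where rows are treated as vectors. The error $f$ in that row then satisfies $\|f\|_1\le2\sqrt k\|f\|_2$ and $\|\hat\Gamma f\|_\infty\le2C_0\varepsilon$. By (b),
$$\{c/(4k)-C\varepsilon^2\}\|f\|_1^2\le2C_0\varepsilon\|f\|_1,$$
which gives the claim. ∎

### Proof of Lemma A.2

(a) Define
$$\Phi(S)=\varepsilon^{-1}\log\sum_j2\cosh(\varepsilon S_j),\qquad p_j(S)=\frac{\cosh(\varepsilon S_j)}{\sum_i\cosh(\varepsilon S_i)}.$$
Then $\Phi(S)\ge\|S\|_\infty$, $\|\nabla\Phi\|_1\le1$ and $\nabla^2\Phi\preceq\varepsilon\operatorname{diag}(p)$. Let $q_t$ be the gradient before the update at date $t$, and let $\xi_t=v-\omega_tw_t$. Taylor's theorem gives
$$\|S\|_\infty\le\frac{\log(2d)}\varepsilon+\sum_{t\in\mathcal T}q_t'\xi_t+\frac\varepsilon2\sum_{t\in\mathcal T}\sum_jp_j(\tilde S_t)\xi_{j,t}^2,$$
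where $\tilde S_t$ lies on the segment traversed at date $t$. The first term is $O(n\varepsilon)$.

By (3.2), $q_t'\xi_t=q_t'v-2|q_t'w_t|$. Given $\mathcal F_{t-1}$, the variable $q_t'w_t$ is normal with variance at least $\|q_t\|_2^2/2$. Its absolute value has conditional mean at least $\|q_t\|_2/\sqrt\pi$, so $q_t'\xi_t$ has nonpositive conditional mean. Conditionally, $q_t'\xi_t$ is also a $2\sqrt2$-Lipschitz function of a standard normal, so its centered version is sub-Gaussian. The second term is therefore at most $C\sqrt{n\log d}=Cn\varepsilon$ w.h.p.

For the third term, cut $\mathcal T$ into consecutive blocks of $H=\lceil\log d\rceil$ dates, the last possibly shorter. By Lemma A.1(a), w.h.p. every block and coordinate satisfy $\sum_t\xi_{j,t}^2\le CH$, and hence $\sum_t|\xi_{j,t}|\le CH$. Since $\varepsilon H\to0$, each $p_j$ stays below twice its value at the start of the block. Those starting values sum to one. Each block thus contributes at most $C\varepsilon H$, for a total of $O(n\varepsilon)$.

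(b) Given $\mathcal F_{t+l-1}$, the summand is $\mathcal N(0,4f'\Sigma_uf)$ for either sign of $\omega_t$. The summands are therefore conditionally i.i.d. ∎

### Proof of Lemma A.3

*Step 1 (the prior).* Set
$$r=\min\Big\{\bar r,\ \max\big(1,\lfloor e^{-2\tau}\sqrt{\bar M}/2\rfloor\big)\Big\},\qquad q=\lfloor\bar M/r\rfloor,\qquad M=rq,\qquad s=\ell q .$$
Then $\bar M/2\le M\le\bar M$, $r\le q$ and $s\le\bar s$. Moreover, either $r=1$ or $q\ge re^{4\tau}$. Note that
$$\ell rg^2\le sg^2\le\rho^2/16 . \tag{A.11}$$

Index the coordinates of $m$ by $[r]\times[q]$. Draw independent uniform permutations $\pi_{l,\iota}$ of $[q]$, for $l\in[\ell]$ and $\iota\in[r]$. For each of the $s$ indices $j=(l,i)\in[\ell]\times[q]$, put
$$\mathcal R_j=\{(\iota,\pi_{l,\iota}(i)):\iota\in[r]\}.$$
For each $l$, these $q$ sets partition $[r]\times[q]$. Their $M\times s$ incidence matrix $H$ has row sums $\ell$ and column sums $r$, so $\|H\|_2^2\le\ell r$.

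Divide $z$ into $s$ blocks of length $L=\lceil se^{3\tau}\log N\rceil$, so that $P=sL$. In each block choose one *active* coordinate, uniformly and independently. Collect the active coordinates in $\zeta\in\mathbb R^s$, and let the others be independent standard normal.

With $\gamma=-g\mathbf 1\in\mathbb R^s$, define $Q$ by
$$\operatorname{Var}x=1,\qquad\operatorname{Var}\zeta=I,\qquad\operatorname{Cov}(\zeta,x)=\gamma,$$
$$m=gH(\zeta-\gamma x)+\xi,\qquad\operatorname{Var}\xi=I-g^2H(I-\gamma\gamma')H',$$
where $\xi$ is independent of $(x,z)$. The coefficient on $x$ is $-gH\gamma=\ell g^2\mathbf 1$. The squared norm of the full coefficient matrix is at most $\ell rg^2(1+sg^2)\le\rho^2/9$. The remaining claims in (a) follow from $\|\gamma\|_2^2=sg^2$ and (A.11).

*Step 2 (the second moment).* Under $Q$, both $(x,m)$ and $z$ are standard normal vectors. The cross-covariance $F$ of $(x,m)$ and $\zeta$, and its $j$th column, are
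$$F=\begin{pmatrix}\gamma'\\ gH(I-\gamma\gamma')\end{pmatrix},\qquad f_j=\begin{pmatrix}-g\\ g\mathbf 1_{\mathcal R_j}-\ell g^3\mathbf 1\end{pmatrix}.$$
In particular, $\|F\|_2^2\le2sg^2\le1/2$.

Use tildes for an independent copy of the prior. Let $O$ be the set of blocks in which the two active coordinates coincide. Then $|O|\sim\mathrm{Bin}(s,1/L)$, and $O$ is independent of the permutations. Put $G=\tilde F_O'F_O$, where the subscript selects columns.

For centered Gaussian densities with covariances $I+E$ and $I+\tilde E$, where $\|E\|_2,\|\tilde E\|_2<1$, direct integration gives
$$\int\varphi_{I+E}\,\varphi_{I+\tilde E}/\varphi_I=\det(I-E\tilde E)^{-1/2}.$$
Here $E$ and $\tilde E$ have only off-diagonal blocks, and $\det(I-E\tilde E)=\det(I-G)^2$. The chi-square divergence between the two laws in (b) therefore satisfies
$$1+\chi^2=\mathbb E\det(I-G)^{-N}\le\mathbb E\exp\{N\operatorname{tr}G+N\|G\|_F^2\}.$$
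The inequality uses $-\log\det(I-G)=\sum_{i\ge1}\operatorname{tr}(G^i)/i$ and $|\operatorname{tr}G^i|\le2^{2-i}\|G\|_F^2$ for $i\ge2$.

Let $\nu_{j'j}=|\tilde{\mathcal R}_{j'}\cap\mathcal R_j|$. Then
$$\tilde f_{j'}'f_j=g^2\{1+\nu_{j'j}-\ell rg^2(2-sg^2)\}\in\big[0,\ g^2(1+\nu_{j'j})\big].$$
Summing over all $s$ values of $j'$ gives $\sum_{j'}\nu_{j'j}=\ell r$. Hence
$$\sum_{j'}(1+\nu_{j'j})^2=s+3\ell r+Y_j,\qquad Y_j=\sum_{j'}\nu_{j'j}(\nu_{j'j}-1).$$
Since $Ng^2=\tau$ and $g^2(s+3\ell r)\le1$, we obtain
$$1+\chi^2\le\mathbb E\prod_{j\in O}e^{V_j},\qquad V_j=2\tau+\tau\nu_{jj}+\tau g^2Y_j. \tag{A.12}$$

*Step 3 (decoupling).* Condition on $O$ and on the second copy of the permutations. We show that
$$\mathbb E\prod_{j\in O}e^{V_j}\le e^{3\tau|O|}. \tag{A.13}$$
If $r=1$, then $Y_j=0$ and $V_j\le3\tau$, so (A.13) holds. Assume therefore that $q\ge re^{4\tau}$.

Theorem 1.1 of Carlen, Lieb and Loss (2006), in the form of their equation (1.4), states that for a uniform permutation $\pi$ of $[q]$ and nonnegative functions $\phi_i$,
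$$\mathbb E\prod_{i=1}^q\phi_i(\pi(i))\le\prod_{i=1}^q\{\mathbb E\phi_i(\pi(i))^2\}^{1/2}.$$
Each $V_j$ is now a function of $\mathcal R_j$ alone. Applying the inequality to the independent permutations one at a time yields
$$\mathbb E\prod_{j\in O}e^{V_j}\le\prod_{j\in O}(\mathbb Ee^{2V_j})^{1/2}.$$

The variable $\nu_{jj}$ is $\mathrm{Bin}(r,1/q)$, so
$$\mathbb Ee^{4\tau\nu_{jj}}\le\exp(re^{4\tau}/q)\le e .$$

Next, write $Y_j$ as a sum of $\ell$ terms, one for each partition in the second copy. Each term is distributed as $Y=\sum_{i=1}^qn_i(n_i-1)$, where the $n_i$ count $r$ independent uniform balls in $q$ cells. Convexity and $4\ell g^2\le1/r$ give
$$\mathbb Ee^{4\tau g^2Y_j}\le\mathbb Ee^{\tau Y/r}.$$
Place the balls one at a time. A ball landing in a cell with current count $n_i$ increases $Y$ by $2n_i$. The current counts sum to at most $r$, so by convexity
$$\frac1q\sum_ie^{2\tau n_i/r}\le1+\frac{e^{2\tau}-1}{q}\sum_i\frac{n_i}r\le1+\frac{e^{2\tau}}q .$$
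It follows that $\mathbb Ee^{\tau Y/r}\le\exp(re^{2\tau}/q)\le e$.

By the Cauchy–Schwarz inequality, $\mathbb Ee^{2V_j}\le e^{4\tau+1}\le e^{6\tau}$. This proves (A.13).

*Step 4 (conclusion).* By (A.12) and (A.13),
$$1+\chi^2\le\mathbb Ee^{3\tau|O|}\le\exp(se^{3\tau}/L)\le\exp(1/\log N)\le1+2/\log N .$$
Part (b) follows from $\mathrm{TV}\le\sqrt{\chi^2}/2$. ∎

### Proof of Lemma A.4

We use the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999). Concealing a common shift with sparse effects is related to the null estimation problem of Cai and Jin (2010).

Let $f$ be a polynomial of degree at most $J$, and let $\|f\|$ be its supremum norm on $[-\kappa,\kappa]$. Bernstein's inequality $|f'(x)|\le J\|f\|/\sqrt{\kappa^2-x^2}$ gives
$$|f(-\mu)-f(0)|\le(2J\mu/\kappa)\|f\| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-\kappa,\kappa]$, of total variation norm at most $2J\mu/\kappa$, with $\int f\,d\nu=f(-\mu)-f(0)$ for all such $f$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $p_0\le J\mu/\kappa$. The probability measures
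$$\pi_0=\frac{\delta_0+\nu_+}{1+p_0},\qquad\pi_1^-=\frac{\delta_{-\mu}+\nu_-}{1+p_0},$$
where $\delta_x$ is the point mass at $x$, have the same first $J$ moments. Let $\pi_1$ be $\pi_1^-$ shifted by $\mu$. The claims on supports, atoms and means follow.

Expand the two Gaussian mixture densities in Hermite polynomials. Orthogonality and the Cauchy–Schwarz inequality give
$$4\,\mathrm{TV}^2\le\sum_{j>J}\frac{\{\mathbb E(sT_0)^j-\mathbb E(s(T_1-\mu))^j\}^2}{j!}\le4\sum_{j>J}\frac{(J/2e)^j}{j!}\le4\sum_{j>J}2^{-j}=4\cdot2^{-J},$$
where we used $j!\ge(j/e)^j$. ∎
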